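# A Short Proof of the Gan–Li–Topcu–Low Conditions for Exact Relaxation in Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gan, Li, Topcu and Low gave four conditions, each of which makes the second-order cone relaxation of loss minimization exact on a radial network with resistive-inductive lines, positive voltage lower bounds and no voltage upper bounds. We prove all four, on arbitrary trees, by one elementary argument. Changing two currents moves any slack one line closer to the substation without increasing the loss, and slack next to the substation contradicts optimality.

## I. INTRODUCTION

The branch flow model of Baran and Wu [1] describes a radial network by linear equations and one quadratic equation per line. Weakening the quadratic equations to inequalities turns loss minimization into a second-order cone program. This relaxation is called exact when all its optimal solutions satisfy the original equations. Exactness is proved in [2], [3] for loads with no upper bounds: the current on a slack line is lowered, and the two adjacent loads absorb the power saved.

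Gan, Li, Topcu and Low [4] (see also [5], and [6] for related conditions) allow the loads to be fixed and drop the upper bounds on voltages instead. Call the flows computed without line losses *nominal*. Their theorem gives exactness in each of four cases:

- (i) No nominal flow, real or reactive, points toward the substation.
- (ii) No nominal real flow points toward the substation, and the ratio $r/x$ of resistance to reactance never falls along a path leaving the substation.
- (iii) No nominal reactive flow points toward the substation, and $r/x$ never rises along such a path.
- (iv) All lines have the same ratio.

The proof in [4] uses the Karush–Kuhn–Tucker (KKT) equations to show, in one lemma per case, that the multipliers of the cone constraints are positive. It is written out for a feeder without laterals, and it presupposes that multipliers exist.

The same authors later gave primal proofs on trees [7], [8]; the tutorial [9] presents the second. These recompute the currents along the whole path from a slack line to the substation, and [8] controls the effect through products of $2\times2$ matrices. That method covers many networks outside (i)–(iv). However, it recovers (ii)–(iv) only under an additional inequality between reverse flows and voltage lower bounds [8, Theorem 4]. Related exactness results use limits of monotone sequences [10], the Knaster–Tarski theorem (for uniform $r/x$ and a different objective) [11], or the implicit function theorem and M-matrices [12].

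We prove the theorem of [4] on every tree, without the additional inequality. The proof needs no multipliers, derivatives, matrices or recomputation of currents. We lower the squared current on a slack line and, in cases (ii)–(iv), *raise* it on the line just upstream. The amount is chosen to cancel the change in any upstream flow component whose sign is unknown. The loss does not increase, and the upstream line becomes slack.

Several ingredients are borrowed. Perturbing a slack line goes back to [2], [3]. The bound by nominal flows and the monotonicity of voltages in the flows appear in [8, Lemma 1 and Section III-C]. The closest antecedent is the proof of [4, Lemma 4], which compares the KKT equations of two consecutive lines after dividing each by its reactance. Our perturbation is the primal counterpart of that comparison. What is new, to our knowledge, is to apply it directly to optimal solutions, so that slack is moved rather than removed. No result from these papers is used in the proof.

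Section II sets up the problem, Section III states and proves the theorem, and Section IV compares the proof with earlier ones on two small networks.

## II. PROBLEM FORMULATION

### A. Branch flow model

The network is a tree on buses $0,1,\dots,n$, rooted at the substation $0$. Each line $(i,j)\in E$ is directed away from the root. It has impedance $z_{ij}=r_{ij}+\mathbf{i}x_{ij}$, sending-end power $S_{ij}=P_{ij}+\mathbf{i}Q_{ij}$ and squared current magnitude $\ell_{ij}$. Bus $i$ has net load $s_i=p_i+\mathbf{i}q_i$ and squared voltage magnitude $v_i$, with $v_0$ fixed. We also name lines by single letters. For complex numbers, $a^*$ is the conjugate, and $a\le b$ compares real and imaginary parts separately.

The model consists of the following equations for each $(i,j)\in E$:

$$S_{ij}-z_{ij}\ell_{ij}=s_j+\sum_{k:(j,k)\in E}S_{jk}, \tag{1}$$

$$v_j=v_i-2\operatorname{Re}(z_{ij}^*S_{ij})+|z_{ij}|^2\ell_{ij}, \tag{2}$$

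$$\ell_{ij}=|S_{ij}|^2/v_i. \tag{3}$$

The nominal flow $S^{nom}_{ij}=P^{nom}_{ij}+\mathbf{i}Q^{nom}_{ij}$ is the sum of the net loads at $j$ and at all buses downstream of $j$.

### B. Optimal power flow

Given finite bounds, we require for $i=1,\dots,n$ that

$$\underline p_i\le p_i\le\overline p_i,\qquad \underline q_i\le q_i\le\overline q_i, \tag{4}$$

$$v_i\ge\underline v_i. \tag{5}$$

The loss minimization problem is

$$\textbf{LMP:}\qquad \min_{P,Q,\ell,v,p,q}\ \sum_{g\in E}r_g\ell_g\qquad\text{s.t. (1)–(5).}$$

Throughout, $v_0>0$, $\underline v_i>0$, $r_g>0$ and $x_g\ge0$, with $x_g>0$ in any condition that divides by it. These sign conventions are tacit in [4] and explicit, with $x_g>0$, in [8].

## III. SECOND-ORDER CONE RELAXATION

The relaxed problem **RLMP** is LMP with (3) replaced by

$$\ell_{ij}\ge|S_{ij}|^2/v_i,\qquad (i,j)\in E. \tag{6}$$

A line is *slack* if its inequality (6) is strict. We write LMP$(p,q)$ and RLMP$(p,q)$ for the two problems with the loads held fixed. Two problems are *equivalent* if they have the same set of optimal solutions.

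**Theorem 1** (Gan, Li, Topcu and Low [4]): *In the setting of Section II, each of the following conditions implies that LMP$(p,q)$ and RLMP$(p,q)$ are equivalent:*

- *(i) $P_g^{nom}\ge0$ and $Q_g^{nom}\ge0$ for all $g\in E$;*
- *(ii) $P_g^{nom}\ge0$ for all $g\in E$, and $r_{ij}/x_{ij}\le r_{jk}/x_{jk}$ whenever $(i,j),(j,k)\in E$;*
- *(iii) $Q_g^{nom}\ge0$ for all $g\in E$, and $r_{ij}/x_{ij}\ge r_{jk}/x_{jk}$ whenever $(i,j),(j,k)\in E$;*
- *(iv) $x_g/r_g$ is the same for all $g\in E$.*

The conditions share one feature. From the impedance of a line one can subtract a nonnegative multiple of the preceding impedance so that the remainder is nonnegative and vanishes in each component, real or reactive, in which reverse flow is allowed. Table I lists these remainders.

The theorem carries over to variable loads, as in [4].

**Corollary 1:** *If one of (i)–(iv) holds at $(\underline p,\underline q)$, then LMP and RLMP are equivalent.*

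*Proof of Theorem 1:* Summing (1) over a subtree, and using (1) to eliminate $\ell_{ij}$ from (2), we put (1)–(2) in the equivalent form

$$S_g=S_g^{nom}+z_g\ell_g+\sum_{h\text{ downstream of }g}z_h\ell_h, \tag{7}$$

$$v_j=v_i-\operatorname{Re}\Big[z_{ij}^*\Big(S_{ij}+s_j+\sum_{k:(j,k)\in E}S_{jk}\Big)\Big]. \tag{8}$$

Thus $S$ and $v$ are affine functions of $\ell$. Since $r,x\ge0$ and $v_0$ is fixed, (8) shows that lowering flows cannot lower any voltage.

Suppose that some optimal solution of RLMP$(p,q)$ has a slack line. Among all optimal solutions and all their slack lines, choose a solution $(S,\ell,v)$ and a slack line $f=(j,k)$ with the fewest lines between $0$ and $j$. If $j=0$, put $t=0$ and $w=z_f$. Otherwise let $e=(i,j)$ be the line preceding $f$, and take $t$ and $w=z_f-tz_e$ from the row of Table I for the assumed condition. In every case $t\ge0$ and $w\ge0$.

TABLE I: Choice of $t$.

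| Condition | $t$ | $w=z_f-tz_e$ |
|---|---|---|
| (i) | $0$ | $r_f+\mathbf{i}x_f$ |
| (ii) | $x_f/x_e$ | $x_f\,(r_f/x_f-r_e/x_e)$ |
| (iii) | $r_f/r_e$ | $\mathbf{i}\,r_f\,(x_f/r_f-x_e/r_e)$ |
| (iv) | $r_f/r_e$ | $0$ |

Lower $\ell_f$ by $\varepsilon$ and, if $j\ne0$, raise $\ell_e$ by $t\varepsilon$. Let $(S',\ell',v')$ be the resulting solution of (7)–(8). Take $\varepsilon>0$ so small that $f$ is still slack; in particular, $\ell'\ge0$. By (7),

$$S'_g=\begin{cases}S_g-\varepsilon z_f & \text{if } g=f,\\ S_g-\varepsilon w & \text{if } g \text{ lies on the path from } 0 \text{ to } j,\\ S_g & \text{otherwise.}\end{cases}$$

Hence $S'\le S$, so $v'\ge v$ and (5) holds. Also $S'\ge S^{nom}$, by (7) and $\ell'\ge0$.

Now take any line $g=(a,b)\ne f$. By Table I, $P_g$ can change only under (i) or (ii), and then $0\le P_g^{nom}\le P'_g\le P_g$. Likewise $Q_g$ can change only under (i) or (iii), and then $0\le Q_g^{nom}\le Q'_g\le Q_g$. So $|S'_g|\le|S_g|$, and

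$$\ell'_g\ \ge\ \ell_g\ \ge\ \frac{|S_g|^2}{v_a}\ \ge\ \frac{|S'_g|^2}{v'_a}. \tag{9}$$

The new point is therefore feasible, and its loss is lower by $\varepsilon\operatorname{Re}w\ge0$. If $t=0$, the decrease is $\varepsilon r_f>0$, contradicting optimality. If $t>0$, the new point is also optimal, and the first inequality in (9) is strict for $g=e$. Then $e$ is slack in an optimal solution and is closer to the substation than $f$, contradicting the choice of $f$.

So every optimal solution of RLMP$(p,q)$ satisfies (3), and is therefore optimal for LMP$(p,q)$.

Conversely, suppose LMP$(p,q)$ has an optimal solution. Then RLMP$(p,q)$ is feasible. It attains its minimum, because $r>0$ and $\ell\ge0$ make its closed sublevel sets bounded. Its minimizer satisfies (3), so the two optimal values agree. Hence every optimal solution of LMP$(p,q)$ is optimal for RLMP$(p,q)$. $\square$

*Proof of Corollary 1:* Nominal flows are nondecreasing in the loads, so the assumed condition holds at every $(p,q)$ satisfying (4). An optimal solution of RLMP is optimal for RLMP$(p,q)$ at its own loads, so it satisfies (3) and is optimal for LMP. The converse follows as above, since the box (4) is compact. $\square$

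The proof of Theorem 1 consults the ratios only on $e$ and $f$, and the signs of nominal flows only between $0$ and $j$. Different parts of the network may therefore rely on different conditions.

**Corollary 2:** *Let $x_g>0$ for all $g\in E$. Suppose that, for every pair $(i,j),(j,k)\in E$ and every line $g$ on the path from $0$ to $j$,*

$$\frac{r_{ij}}{x_{ij}}<\frac{r_{jk}}{x_{jk}}\ \Rightarrow\ P_g^{nom}\ge0,\qquad\quad \frac{r_{ij}}{x_{ij}}>\frac{r_{jk}}{x_{jk}}\ \Rightarrow\ Q_g^{nom}\ge0.$$

*Then LMP$(p,q)$ and RLMP$(p,q)$ are equivalent.*

*Proof:* In the proof of Theorem 1, use row (ii), (iii) or (iv) of Table I according as $r_e/x_e$ is less than, greater than or equal to $r_f/x_f$. $\square$

## IV. CASE STUDY

The two examples below are chosen for easy arithmetic and play no part in the proof. In both, $v_0=1$ and every line has impedance $z=1+\mathbf{i}$, so (iv) holds.

First take the feeder $0\to1\to2$ with $s_1=-3z/8$, $s_2=0$ and $\underline v_1=\underline v_2=1$. The loss is $\ell_{01}+\ell_{12}$, and (6) on the first line reads

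$$\ell_{01}\ge2\,(\ell_{01}+\ell_{12}-3/8)^2.$$

At the feasible point $(\ell_{01},\ell_{12})=(1/32,\,7/32)$ this is an equality, while the second line is slack. Lowering $\ell_{12}$ alone violates the inequality, because the reverse flow grows. Raising $\ell_{01}$ by the same amount keeps the right-hand side and the loss unchanged. The first line is then slack, and its current can be lowered.

The optimum is $(1/8,\,0)$, with no slack line. The matrix condition C1 of [8] does not certify this instance, since here it requires $\underline v_1>2\operatorname{Re}(-z^*s_1)=3/2$.

Next take a single line with $s_1=z/8$ and $\underline v_1=1/8$. Constraint (6) becomes $2(\ell_{01}-1/8)^2\le0$, so the only feasible point has $\ell_{01}=1/8$ and $v_1=1/4$. There the only active inequality has derivative $0$, while the loss has derivative $1$. No KKT multipliers exist, so the dual argument of [4] would need a supplement for such instances. The proof in Section III covers them unchanged.

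## V. CONCLUSION

For loss minimization on a radial network as in Section II, with no voltage upper bounds, the four exactness conditions of [4] follow from one exchange of current between adjacent lines. Under any of them, slack either yields a smaller loss at once or can be moved toward the substation at no cost. The argument treats trees directly, needs no constraint qualification, and allows the ratio conditions to be mixed as in Corollary 2.
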